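# Computational Limits of Extreme Compressed Sensing of Poisson Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Compressed sensing (CS) ordinarily needs more sensors than the signal has nonzero entries. The multiple measurement vector problem with Poisson signals (MMVP) appears to escape this rule. A $k$-sparse vector of $N$ Poisson rates is identifiable from one linear sensor applied to many microfluidic droplets, however many analytes share a droplet. Here, we determine how much of this promise is available to polynomial-time algorithms. Suppose that droplets hold $\Lambda$ analytes on average, with $\log k\lesssim\Lambda\le k^{1-\epsilon}$, and are read by $M\le c\Lambda$ Gaussian sensors. With precise sensors, exhaustive search needs only $O(k/\Lambda)$ droplets. Assuming the hardness of Learning with Errors, we prove that efficient algorithms need far more, and we match our lower bounds in three regimes. With $o(\log k)$ sensors and few sensor groups, they need $ke^{(1-o(1))\Lambda}$ droplets. Discarding every droplet with more than one analyte is then essentially optimal, and efficient recovery is impossible once $\Lambda/\log k\to\infty$. At such loadings with many groups, they need $\Theta(k^2\log(N/k)/(M\Lambda))$ droplets, which ordinary CS attains on averaged measurements. With polynomially many sensors and fewer groups, the optimal exponent follows a staircase attained by cumulants of increasing order. Our main tool is a reduction showing that no efficient algorithm can tell whether crowded droplets were measured precisely or with much more noise.

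## I. Introduction

Modern assays can process millions of samples while reading only a handful of sensors on each. Compressed sensing (CS) is the standard way to economize on sensors, but it has a floor. Stable recovery of a $k$-sparse vector in $\mathbb R^N$ takes on the order of $k\log(N/k)$ linear measurements [1].

Kota, LeJeune, Drezek and Baraniuk [2] proposed to go beneath this floor with droplet microfluidics. A specimen is split into $D$ independent droplets. The content $\mathbf x_d\in\mathbb Z_+^N$ of droplet $d$ has independent Poisson entries with a $k$-sparse rate vector $\boldsymbol\lambda^*$. The droplet is sent to a fixed, known sensor group $g(d)\in\{1,\dots,G\}$, whose $M$ sensors report
$$\mathbf y_d=\mathbf\Phi^{(g(d))}\mathbf x_d+\sigma\mathbf b_d,\qquad \mathbf b_d\sim\mathcal N(\mathbf 0,\mathbf I_M).\tag{1}$$
Estimating $\boldsymbol\lambda^*$ is the *multiple measurement vector problem with Poisson signals* (MMVP). Kota et al. proved identifiability even for $M=G=1$ and introduced a stochastic gradient method, SPoRe.

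The attraction of MMVP is that it could replace *limiting dilution*, in which the *loading* $\Lambda=\|\boldsymbol\lambda^*\|_1$ is lowered until few droplets hold two analytes. However, SPoRe deteriorated as the loading grew, although it stayed near the truth when started there [2, Fig. 5]. Two questions were left open. How many droplets does recovery require? And can a better algorithm remove the failure at high loading?

### A. Contributions and Findings

We answer these questions for polynomial-time algorithms and Gaussian sensors, assuming the hardness of Learning with Errors (LWE) [3]. We contribute **1:** a reduction showing that efficient algorithms cannot use the fine precision of a crowded droplet's measurement (Section III-A); **2:** lower bounds on $D$ for every efficient algorithm (Sections III-B to III-D); and **3:** matching guarantees for simple algorithms (Section II). Table I summarizes the results in terms of
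$$D_r=\frac{k^2\log(N/k)}{\Lambda^2}\Big(\frac\Lambda M\Big)^r.\tag{2}$$

**Table I.** Droplets needed in polynomial time when $M\le c\Lambda$ and the sensors are precise enough for exhaustive search to need only $O(k/\Lambda)$.

| Sensors | Loading | Droplets | Attained by |
|---|---|---|---|
| $M=o(\log k)$, $G\le k^{1-\epsilon}$ | $\Lambda=\Theta(\log k)$ | $ke^{(1-o(1))\Lambda}$ | singleton counting |
| $M=o(\log k)$, $G\le k^{1-\epsilon}$ | $\log k\ll\Lambda\le k^{1-\epsilon}$ | no number suffices | — |
| $GM\ge Ck\log(N/k)$ | $\log k\ll\Lambda\le k^{1-\epsilon}$ | $\Theta(D_1)$ | averaged least squares |
| $GM^{r-1}\le k^{1-\epsilon}$, $GM^r\ge k^{1+\epsilon}$ | $\Lambda\le k^{1/2-\epsilon}$ | $D_rk^{o(1)}$ | cumulants of order $r$ |

### B. Previous Work

Inferring Poisson rates from linear aggregates goes back to Vardi's network tomography [4]. The closest sample complexity result is by Ramesh, Murthy and Tyagi [5]. For Gaussian signals and a fresh matrix for each sample, they show that support recovery with $M<k/2$ takes about $(k/M)^2\log N$ samples. Their barrier is statistical, and it disappears for Poisson signals because these are discrete. We show that it returns as a computational barrier. Quadratic gaps of this kind are usually derived from the planted clique conjecture [6].

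Recovering a single sparse integer vector is NP-hard in the worst case [7], but is easy for random sensors with exponentially small noise [8]. Gupte, Vafa and Vaikuntanathan derive hardness from lattice problems for sparse regression with ill-conditioned designs or unidentifiable signals [9], and for learning Gaussian mixtures [10]. Hardness of decoding does not settle MMVP, since the rates can be estimated without decoding any droplet.

Our reduction uses the lossy-matrix technique of [11], [12] and adapts the collision argument of the leftover hash lemma [13]. Modular subset sums are known to be pseudorandom when they are hard to invert [14], [15]. The real sums in (1) are not pseudorandom, because their moments reveal $\boldsymbol\lambda^*$. Our new step removes their fine structure one scale at a time and leaves the coarse structure intact. The statistical part combines the covering argument of Yang and Barron [16] with a Hermite expansion familiar from low-degree analysis [17].

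## II. Recovery Algorithms

### A. Notation

Logarithms are natural, and limits are taken as $k\to\infty$. We fix $\epsilon\in(0,1/2)$, which may be arbitrarily small, and assume throughout that
$$4k\le N\le k^{1/\epsilon},\quad \epsilon\log k\le\Lambda\le k^{1-\epsilon},\quad M\le\Lambda,\quad 0<\sigma\le1,\quad G\le D.\tag{3}$$
Constants may depend on $\epsilon$ and on the fixed integers $a$ and $r$ below. A quantity is *negligible* if it decays faster than every power of $k$.

The matrices $\mathbf\Phi^{(g)}$ have independent $\mathcal N(0,1)$ entries and columns $\boldsymbol\phi_n^{(g)}$. We write $\mathbf\Phi$ and $\mathbf Y$ for the collections of matrices and measurements. The *resolution* of a droplet's measurement is $R=M\log(1/\sigma)$.

An estimator receives $\mathbf\Phi$, $\mathbf Y$ and all scalar parameters. It *succeeds* if $\|\widehat{\boldsymbol\lambda}-\boldsymbol\lambda^*\|_1\le\Lambda/10$ with probability at least $2/3$. A rate vector is *flat* if it equals $\Lambda/k$ on a support $\mathcal S$ of size $k$. All statements are for sufficiently large $k$.

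### B. Algorithms

*Enumeration up to $j$.* For each droplet, accept every $\mathbf x\in\mathbb Z_+^N$ with $\|\mathbf x\|_1\le j$ and $\|\mathbf y_d-\mathbf\Phi^{(g(d))}\mathbf x\|_2\le2\sigma\sqrt M$. Add the accepted vectors and rescale the sum to total $\Lambda$. We call the case $j=1$ *singleton counting*.

*Averaged least squares.* Average the measurements within each group. Stack the averages into $\bar{\mathbf y}\in\mathbb R^{GM}$ and the matrices into $\bar{\mathbf\Phi}$. Minimize $\|\bar{\mathbf y}-\bar{\mathbf\Phi}\boldsymbol\lambda\|_2$ over $\boldsymbol\lambda\ge0$ with $\|\boldsymbol\lambda\|_1=\Lambda$. This is essentially the "$\ell_1$-Oracle $GM$ SMV" baseline of [2].

*Cumulant matching of order $r\ge2$.* Choose $r$ disjoint blocks of $m=\lfloor M/r\rfloor$ sensors, and let the subscript $[l]$ denote restriction to block $l$. Split each group into $r$-tuples of droplets. Let $\omega$ be a primitive $r$th root of unity. Following Good's formula for cumulants [18], compute for each tuple $\mathbf y_1,\dots,\mathbf y_r$ in group $g$
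$$\mathbf z=\sum_{i=1}^r\omega^i\mathbf y_i,\qquad t_n=\frac1{rm^r}\prod_{l=1}^r(\boldsymbol\phi^{(g)}_n)_{[l]}^\top\mathbf z_{[l]}.$$
Average $t_n$ over all tuples, and assign rate $\Lambda/k$ to the $k$ indices with the largest real parts.

**Proposition II.1 (Recovery Guarantees).** *There is a constant $C$ such that (a)–(c) hold for every $k$-sparse $\boldsymbol\lambda^*$, and (d) holds for every flat $\boldsymbol\lambda^*$.*

*(a) Enumeration up to $2\Lambda$ succeeds if $R\ge3\Lambda\log N$ and $D\ge Ck/\Lambda$.*

*(b) Singleton counting succeeds if $R\ge3\Lambda+3\log N$ and $D\ge Cke^\Lambda/\Lambda$.*

*(c) Averaged least squares succeeds if the groups have equal size, $GM\ge Ck\log(N/k)$ and $D\ge CD_1$.*

*(d) Cumulant matching of fixed order $r$ succeeds if the groups have equal size divisible by $r$, $M\ge r$, $GM^r\ge k^{1+\epsilon}$ and $D\ge k^\epsilon D_r$.*

Part (a) is optimal up to a constant even if the $\mathbf x_d$ are observed directly, since with far fewer droplets most of a flat support never appears. Precise sensors therefore lose nothing statistically, even when $M=G=1$. However, only the algorithms in (b)–(d) run in time polynomial in $N$ and $D$.

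### C. Computational Considerations

We call an estimator or test *efficient* if it is a randomized Boolean circuit of size $k^{O(1)}$ acting on the binary digits of its inputs. In particular, it reads polynomially many droplets, so we may take $D=k^{O(1)}$.

**Assumption II.2 (Subexponential LWE).** *Fix any $\beta\ge2$, and let $q$ be the least prime that is at least $\nu^\beta$. Let $\mathbf A\in\mathbb Z_q^{\nu^2\times\nu}$ and $\mathbf u\in\mathbb Z_q^\nu$ be uniform, and let $\mathbf e$ have independent $\mathcal N(0,\nu)$ entries rounded to integers. For large $\nu$, no circuit of size $2^{\nu^{2/3}}$ distinguishes $(\mathbf A,\mathbf A\mathbf u+\mathbf e\bmod q)$ from uniform with advantage $2^{-\nu^{2/3}}$.*

This is a standard cryptographic assumption, supported by Regev's quantum reduction from worst-case lattice problems [3]. When $\Lambda\ge k^\epsilon$, our proofs need only its usual weaker form, with polynomial size and inverse-polynomial advantage.

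## III. Theory and Analysis

In this section, $\boldsymbol\lambda^*$ is flat with a uniformly random support $\mathcal S$, Assumption II.2 holds, and
$$R=O(\Lambda\log N).\tag{4}$$
The implied constant is arbitrary, so (4) allows the precise sensors of Proposition II.1(a) as well as all noisier ones. We first state the reduction and then apply it in three regimes. The proofs are in the Appendix.

### A. Noise Inflation for Crowded Droplets

Fix an integer $a\ge2$ and a constant $\theta\in(0,1)$ with $\theta(1-\log\theta)\le\epsilon/2$. Set
$$h=\Lambda\log k,\qquad B=\lceil(a+1)/\epsilon\rceil,\qquad\tau=\max\{\sigma,k^{-a}\}.$$

**Definition III.1 (Crowded Droplets).** A droplet is *crowded* if $\theta\Lambda\le\|\mathbf x_d\|_1\le h$ and $\|\mathbf x_d\|_\infty\le B$. We write $\mathbf Y^s$ for the data in which crowded droplets have noise level $s$ and all other droplets have noise level $\sigma$.

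The two upper bounds only exclude rare events. The substantive requirement is that the droplet hold at least a small fraction of the mean load.

**Theorem III.2 (Noise Inflation).** *There is $c=c(\epsilon,a)>0$ such that, if $M\le c\Lambda$ and $D\le k^{a-1}$, every efficient test distinguishes $(\mathcal S,\mathbf\Phi,\mathbf Y)$ from $(\mathcal S,\mathbf\Phi,\mathbf Y^\tau)$ with advantage $o(1)$.*

The idea is as follows. LWE provides matrices that look Gaussian but map the possible contents of a crowded droplet to relatively few values. We perturb such a matrix by a truly Gaussian one, at a scale somewhat above the current noise level. The many colliding contents then spread into a smooth density, and doubling the noise barely changes it. We return to an ordinary Gaussian matrix and repeat the argument at the next scale.

Theorem III.2 turns statistical lower bounds for $\mathbf Y^\tau$ into computational lower bounds for $\mathbf Y$.

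### B. The Dilution Threshold

We begin with the extreme regime, which includes $M=G=1$.

**Theorem III.3 (Few Sensors).** *If $M=o(\log k)$, $G\le k^{1-\epsilon}$ and $D\le ke^{(1-\epsilon)\Lambda}$, then no efficient estimator succeeds.*

Taking $\epsilon$ small and comparing with Proposition II.1(a) and (b) gives a sharp statement.

**Corollary III.4 (Dilution Threshold).** *Let $M=o(\log k)$, $G\le k^{1-\epsilon}$ and $R\ge3\Lambda\log N$, so that exhaustive search needs $O(k/\Lambda)$ droplets. If $\Lambda=t\log k$ for a fixed $t>0$, the efficient sample complexity is $k^{1+t+o(1)}$. If $\Lambda/\log k\to\infty$, no efficient estimator succeeds with any number of droplets.*

Thus joint inference over all droplets cannot efficiently improve on the exponent obtained by keeping only the singletons. No change of sampler, initialization or objective avoids this limit.

### C. Many Sensor Groups

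Adding groups makes the group means informative. The next result shows that, at high loading, efficient algorithms gain at most a constant factor from everything else in the data.

**Theorem III.5 (Any Number of Groups).** *There is $c=c(\epsilon)>0$ such that, for every $G$, no efficient estimator succeeds if $M\le c\Lambda$ and*
$$D\le\min\Big\{c\,\frac{k^2\log(N/k)}{M\Lambda},\ ke^{(1-\epsilon)\Lambda}\Big\}.$$

For $\Lambda\ge3\log k$ the first term is the smaller one. Proposition II.1(c) matches it using $O(k\log(N/k)/M)$ groups. The ratio between this bound and the statistical optimum $k/\Lambda$ is of order
$$\frac{k\log(N/k)}M,$$
which is exactly the factor by which $M$ falls short of the classical CS requirement.

This gap does not need extreme precision. Take $\Lambda=k^\ell$ with $0<\ell<1$, $M=\lfloor c\Lambda\rfloor$ and $\sigma=N^{-4/c}$. Then $O(k/M)$ droplets suffice statistically, while polynomial hardness of LWE forces $\Omega((k/M)^2\log(N/k))$.

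### D. Sensors Versus Groups

The moments of order at most $r$ provide about $GM^r$ numbers. We show that an efficient algorithm must pay for the first order at which this count exceeds $k$.

**Theorem III.6 (Higher Orders).** *Fix $r\ge2$, and suppose that $\Lambda\le k^{1/2-\epsilon}$ and $GM^{r-1}\le k^{1-\epsilon}$. There is $c=c(\epsilon,r)>0$ such that no efficient estimator succeeds if $M\le c\Lambda$ and $D\le\min\{cD_r,\ ke^{(1-\epsilon)\Lambda}\}$.*

Together with Theorem III.5 and Proposition II.1(c) and (d), this determines the exponent.

**Corollary III.7 (Staircase).** *Let $G\asymp k^\gamma$, $M\asymp k^\mu$ and $\Lambda\asymp k^\ell$, with $0\le\gamma<1$ and $0<\mu<\ell<1/2$. Suppose that $(1-\gamma)/\mu$ is not an integer. Then the efficient sample complexity is*
$$k^{\,2-2\ell+(\ell-\mu)\lceil(1-\gamma)/\mu\rceil+o(1)}.$$

This quantifies the advice of [2] to increase $M$ before $G$. Raising $\mu$ always lowers the exponent. Raising $\gamma$ lowers it only when the required cumulant order drops.

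## IV. Discussion

We have shown that, when analytes outnumber sensors, the information contained in MMVP measurements far exceeds what can be extracted efficiently. The proof of Proposition II.1(b) shows that the same precise sensors need only $O(k)$ droplets after dilution to $\Lambda=1$. In the range of Theorem III.5, overloading can therefore save droplets only if $M\Lambda\gtrsim k\log(N/k)$.

Our results are asymptotic and do not apply to the small simulations of [2], but they agree with them qualitatively. There, the averaged baseline was far worse than SPoRe at $\Lambda=1$ and nearly matched it at $\Lambda=10$ [2, Fig. 6].

Some cap on the resolution is unavoidable, because lattice reduction decodes each droplet when the noise is exponentially small in a power of $N$ [8]. We do not know how far (4) can be relaxed. At the other end, if $\sigma\ge k^{-O(1)}$ and $D=k^{O(1)}$, we can choose $a$ so that $\tau=\sigma$. Theorem III.3 then holds for all estimators, with no hardness assumption.

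The staircase for $\Lambda\ge\sqrt k$ remains open, as does the window $c\Lambda\le M\lesssim\Lambda\log N$ below the point where ordinary CS decodes each droplet. Our bounds also concern dense Gaussian sensors. Sensors that each respond to few analytes see a smaller effective loading, so sensor design is a natural way around the limits proved here.

## Appendix

### A. Proof of Proposition II.1

*Parts (a) and (b).* Discard droplets beyond the stated number. For $\mathbf x\ne\mathbf x_d$, the vector $\mathbf y_d-\mathbf\Phi^{(g(d))}\mathbf x$ has independent Gaussian coordinates of variance at least one. A ball of radius $2\sigma\sqrt M$ has volume at most $(8\pi e\sigma^2)^{M/2}$, so $\mathbf x$ is accepted with probability at most $(4\sigma)^M$. The probability of any false acceptance is therefore at most $D(N+1)^j4^\Lambda e^{-R}$, which tends to zero in both cases.

The true content is accepted exactly when $\|\mathbf x_d\|_1\le j$ and $\|\mathbf b_d\|_2^2\le4M$. The second event has probability at least $3/4$. The total number $J$ of analytes in these droplets has mean at least $Ck/2$ and variance at most $j\,\mathbb EJ$. Hence $J\ge Ck/4$ with probability $1-o(1)$.

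Given the counts and the noise, these analytes are independent draws from $\boldsymbol\lambda^*/\Lambda$. Their empirical distribution has expected $\ell_1$ error at most $\sqrt{k/J}$, and Markov's inequality completes the proof.

*Part (c).* Let $\|\mathbf z\|_{(k)}$ be the Euclidean norm of the $k$ entries of $\mathbf z$ that are largest in magnitude. If $\boldsymbol\zeta$ has standard normal entries, possibly dependent, Jensen's inequality gives
$$\mathbb E\|\boldsymbol\zeta\|_{(k)}^2\le4k\log\Big(\frac1k\sum_n\mathbb Ee^{\zeta_n^2/4}\Big)=4k\log(\sqrt2N/k).\tag{5}$$
The constraints force $\mathbf e=\widehat{\boldsymbol\lambda}-\boldsymbol\lambda^*$ into the cone $\|\mathbf e\|_1\le2\sqrt k\|\mathbf e\|_2$. On this cone, $\mathbf z^\top\mathbf e\le3\|\mathbf z\|_{(k)}\|\mathbf e\|_2$ for every $\mathbf z$.

Gordon's theorem [19] states that, for a set $\mathcal T$ of unit vectors and $\boldsymbol\zeta\sim\mathcal N(\mathbf 0,\mathbf I)$,
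$$\inf_{\mathbf e\in\mathcal T}\|\bar{\mathbf\Phi}\mathbf e\|_2\ge\sqrt{GM-1}-\mathbb E\sup_{\mathbf e\in\mathcal T}\boldsymbol\zeta^\top\mathbf e-t$$
with probability at least $1-e^{-t^2/2}$. Put $\boldsymbol\xi=\bar{\mathbf y}-\bar{\mathbf\Phi}\boldsymbol\lambda^*$ and $\mathbf z=\bar{\mathbf\Phi}^\top\boldsymbol\xi$. By (5) and the optimality of $\widehat{\boldsymbol\lambda}$, with probability $1-o(1)$,
$$\tfrac14GM\|\mathbf e\|_2^2\le\|\bar{\mathbf\Phi}\mathbf e\|_2^2\le2\mathbf z^\top\mathbf e\le6\|\mathbf z\|_{(k)}\|\mathbf e\|_2.\tag{6}$$

For row $i$, let $w_{in}$ be the average of $x_{n,d}-\lambda_n^*$ over the group of that row. It is centered with variance $\lambda_n^*G/D$. Put $\xi_i^{(n)}=\xi_i-\bar\phi_{in}w_{in}$, which is independent of column $n$ of $\bar{\mathbf\Phi}$. Then
$$z_n=z_n'+\|\boldsymbol\xi^{(n)}\|_2\,\zeta_n,\qquad z_n'=\sum_i\bar\phi_{in}^2w_{in},$$
where each $\zeta_n$ is standard normal. With $v=G\Lambda/D$, we have $\mathbb E\|\mathbf z'\|_2^2\le3GM^2v$ and
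$$\mathbb E\max_n\|\boldsymbol\xi^{(n)}\|_2^2\le2\mathbb E\|\boldsymbol\xi\|_2^2+2\sum_{i,n}\mathbb E\bar\phi_{in}^2w_{in}^2\le6GMv.$$
By (5) and Markov's inequality, $\|\mathbf z\|_{(k)}^2=O(GMvk\log(N/k))$ with probability at least $0.9$. Now (6) gives $\|\mathbf e\|_1^2=O(\Lambda^2D_1/D)$.

*Part (d).* Given $\mathbf\Phi$, the cumulants of $\mathbf z$ of order $p<r$ vanish, because $\sum_i\omega^{ip}=0$. Those of order $r$ are $r$ times the cumulants of $\mathbf y$. The noise does not contribute, since the blocks are disjoint. Hence
$$\mathbb E[t_n\mid\mathbf\Phi]=\sum_{n'}\lambda_{n'}^*K^{(g)}_{nn'},\qquad K^{(g)}_{nn'}=\prod_{l=1}^r\frac{(\boldsymbol\phi^{(g)}_n)_{[l]}^\top(\boldsymbol\phi^{(g)}_{n'})_{[l]}}m.$$

Fix an even $p$. We use the Marcinkiewicz–Zygmund bound $\|\sum X_i\|_{L^p}^2\le C_p\sum\|X_i\|_{L^p}^2$ for conditionally independent, conditionally centered variables. The error of the averaged $t_n$ has three parts.

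1. The variable $K_{nn}^{(g)}-1$ is centered with $L^p$ norm $O(M^{-1/2})$. Its average over groups has norm $O((GM)^{-1/2})=O(k^{-1/(2r)})$.
2. Given the $n$th columns, the $K^{(g)}_{nn'}$ with $n'\ne n$ are independent and centered. Each has norm $O(M^{-r/2})$. They contribute $O(\|\boldsymbol\lambda^*\|_2(GM^r)^{-1/2})=O(k^{-\epsilon/2}\Lambda/k)$.
3. All rates are at most one, so every fixed $L^p$ norm of $x_{n,d}$ is $O(1)$ and that of $\|\mathbf x_d\|_2^2$ is $O(\Lambda)$. Separating the contribution of column $n$, each inner product in $t_n$ has $L^{pr}$ norm $O(M+\sqrt{M\Lambda})=O(\sqrt{M\Lambda})$. The fluctuation given $\mathbf\Phi$ thus contributes $O((\Lambda/M)^{r/2}D^{-1/2})=O(k^{-\epsilon/2}\Lambda/k)$.

For large $p$, Markov's inequality and a union bound show that all $N$ errors are below $\Lambda/(2k)$ with probability $1-o(1)$. The support is then recovered exactly. ∎

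### B. Proof of Theorem III.2

The *profile* of a vector is the multiset of its nonzero entries. The profiles of the droplets are independent of $(\mathcal S,\mathbf\Phi)$ and determine which droplets are crowded. Given $\mathcal S$ and its profile, $\mathbf x_d$ is uniform over the vectors supported in $\mathcal S$ with that profile. A crowded profile has $j_0$ nonzero entries with $\theta\Lambda/B\le j_0\le h$. The number of such vectors is therefore at least
$$\binom k{j_0}\ge(k/h)^{\theta\Lambda/B}\ge e^{\kappa h},\qquad\kappa=\frac{\epsilon\theta}{2B}.\tag{7}$$

In this subsection we may assume $\sigma<k^{-a}$, since otherwise $\mathbf Y^\tau=\mathbf Y$. By (4), $\log(1/\sigma)\le k$, so polynomially many bits suffice to carry out all sampling below with negligible error. Both lemmas assume the hypotheses of the theorem, with $c$ small enough.

**Lemma A.1 (Lossy Gaussian Matrices).** *There is an efficiently samplable distribution of $M\times N$ matrices $\mathbf\Theta^{(1)},\dots,\mathbf\Theta^{(G)}$ with two properties.*

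*(i) Efficient tests distinguish them from independent standard Gaussian matrices with advantage $O(k^{-2})$.*

*(ii) Except with negligible probability, each $\mathbf\Theta^{(g)}$ is entrywise within $\sigma k^{-a-2}$ of a matrix $\mathbf F$ for which $\{\mathbf F\mathbf x:\mathbf x\in\mathbb Z_+^N,\ \|\mathbf x\|_1\le h\}$ has at most $e^{\kappa h/2}$ elements.*

*Proof.* Let $\nu=\lfloor h/\log^2h\rfloor$. Since $h\ge\epsilon\log^2k$, the quantity $2^{\nu^{2/3}}$ exceeds every power of $k$. (If $\Lambda\ge k^\epsilon$, then $k=\nu^{O(1)}$ and polynomial hardness is enough.) Take $q$ as in Assumption II.2, with $\beta$ chosen below, and put
$$L=\Big\lceil\frac{\log(1/\sigma)}{\log q}\Big\rceil,\qquad\Delta=\frac{k^{-a-2}}N.$$
Then $ML\le M+R/(\beta\log\nu)\le\nu^2$.

Draw one uniform $\mathbf A\in\mathbb Z_q^{ML\times\nu}$. For each group, draw $\mathbf V=\mathbf A\mathbf U+\mathbf E\bmod q$, whose $N$ columns use independent LWE secrets and errors. Regard its entries as digits in $\{0,\dots,q-1\}$, and index its rows by pairs $(m,i)$ with $m\le M$ and $i\le L$. Also draw a standard Gaussian matrix $\mathbf\Xi$ and set $\mathbf Z=\lfloor\mathbf\Xi/\Delta\rfloor$. Define
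$$F_{mn}=\Delta\Big(Z_{mn}+\sum_{i=1}^LV_{(m,i),n}\,q^{-i}\Big).$$
Form $\mathbf\Theta$ by adding an independent uniform variable on $[0,\Delta q^{-L})$ to each entry. Note that $\Delta q^{-L}\le\sigma k^{-a-2}$.

To prove (i), replace the $GN$ columns of the matrices $\mathbf V$ by uniform vectors, one at a time. By Assumption II.2, the total effect on an efficient test is negligible. With uniform digits, the entries of $\mathbf\Theta$ are independent, and their density is the Gaussian density $\varphi$ averaged over cells of length $\Delta$. Its $L^1$ distance from $\varphi$ is at most $\Delta\int|\varphi'|\le\Delta$. The sum over all entries is at most $GMN\Delta\le k^{-2}$.

To prove (ii), observe that $\mathbf F\mathbf x$ is determined by the integer vectors $\mathbf Z\mathbf x$ and $\mathbf V\mathbf x$. In turn, $\mathbf V\mathbf x$ is determined by $\mathbf U\mathbf x\bmod q$, by $\mathbf E\mathbf x$, and by the carries $\lfloor\mathbf V\mathbf x/q\rfloor$, which lie in $[0,h]$.

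Except with negligible probability, all entries of $\mathbf\Xi$ are at most $\log k$ and all entries of $\mathbf E$ are at most $\nu$ in magnitude. The logarithm of the number of values of $\mathbf F\mathbf x$ is then at most
$$M\log\frac k\Delta+\nu\log q+ML\log\big((2h\nu+1)(h+1)\big)\le\Big(a+7+\frac1\epsilon\Big)M\log k+o(h)+\frac{4R}\beta,$$
where we used $(2h\nu+1)(h+1)\le\nu^4$. We have $M\log k\le ch$ and $R=O(h)$. A small $c=c(\epsilon,a)$ and a large constant $\beta$ make the total at most $\kappa h/2$. ∎

The next lemma is purely statistical. It shows that a small perturbation of a lossy matrix produces a smooth output.

**Lemma A.2 (Noise Doubling).** *Let $\mathbf x$ be uniform on a set $\mathcal X\subset\mathbb Z^N$ of at least $e^{\kappa h}$ vectors, each with $\|\mathbf x\|_1\le h$. Let $\mathbf F$ be a fixed matrix with $|\mathbf F\mathcal X|\le e^{\kappa h/2}$, and let $\mathbf\Psi$ and $\mathbf b$ be standard Gaussian. Put $K=k^a$, and let $0<s\le s'\le2s$. Given $\mathbf\Psi$, the total variation distance between*
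$$(\mathbf F+Ks\mathbf\Psi)\mathbf x+s\mathbf b\quad\text{and}\quad(\mathbf F+Ks\mathbf\Psi)\mathbf x+s'\mathbf b$$
*has expectation at most $Mk^{-a}$.*

*Proof.* Rescale so that $s=1$. We change the noise level one sensor at a time and show that each change costs at most $k^{-a}$.

Consider sensor $m$. Let $\boldsymbol\psi_i$ be the rows of $\mathbf\Psi$, and let $s_i\in\{1,s'\}$ be the current levels of the other sensors. Reveal $\mathbf F\mathbf x$ and, for all $i\ne m$, both $\boldsymbol\psi_i$ and $K\boldsymbol\psi_i^\top\mathbf x+s_ib_i$. These data have the same law before and after the change. Let $\chi$ be the largest posterior probability of any $\mathbf x$ given these data.

If $\varphi_{s_i}$ is the $\mathcal N(0,s_i^2)$ density, then $\int\max_{|t|\le T}\varphi_{s_i}(z-t)\,dz\le1+T$. Summing over the values of $\mathbf F\mathbf x$ and integrating over the revealed measurements gives
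$$\mathbb E\chi\le\frac{|\mathbf F\mathcal X|}{|\mathcal X|}\prod_{i\ne m}\big(1+Kh\,\mathbb E\|\boldsymbol\psi_i\|_\infty\big)\le e^{-\kappa h/2}(Kk)^{M-1}.\tag{8}$$

The row $\boldsymbol\psi=\boldsymbol\psi_m$ is independent of $\mathbf x$ and the revealed data. Let $\mathbf x,\mathbf x'$ be independent posterior draws. They coincide with probability at most $\chi$ and are otherwise at distance at least one. Thus
$$\mathbb E_{\boldsymbol\psi}\big|\mathbb E_{\mathbf x}e^{\mathrm iKt\boldsymbol\psi^\top\mathbf x}\big|^2=\mathbb Ee^{-K^2t^2\|\mathbf x-\mathbf x'\|_2^2/2}\le\chi+e^{-K^2t^2/2}.$$
Let $\Gamma$ be the difference between the conditional densities of $K\boldsymbol\psi^\top\mathbf x+b_m$ and $K\boldsymbol\psi^\top\mathbf x+s'b_m$. We have $0\le e^{-t^2/2}-e^{-s'^2t^2/2}\le\min\{e^{-t^2/2},3t^2/2\}$, so Parseval's identity gives
$$\mathbb E_{\boldsymbol\psi}\|\Gamma\|_2^2\le\frac1{2\pi}\int\Big(\chi e^{-t^2}+\frac94t^4e^{-K^2t^2/2}\Big)dt\le\chi+3K^{-5}.$$

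For fixed $\mathbf x$, both variables are centered Gaussians of variance at most $K^2h^2+4$. Since $k/h\ge k^{\epsilon/2}$, the expected mass of $|\Gamma|$ outside $[-Kk,Kk]$ is negligible. Inside this interval, Cauchy–Schwarz bounds the expected mass by
$$\sqrt{2Kk\,(\mathbb E\chi+3K^{-5})}.$$
By (8), $Kk\,\mathbb E\chi\le e^{-\kappa h/4}$ when $(a+1)c\le\kappa/4$, and this is negligible. Hence $\mathbb E\|\Gamma\|_1=O(\sqrt k\,K^{-2})$, which is at most $k^{-a}$. ∎

*Proof of Theorem III.2.* Fix $\sigma\le s<s'\le\min\{2s,k^{-a}\}$, and put $\eta=Ks\le1$. Given any matrices $\mathbf\Theta^{(g)}$, we can efficiently form
$$\mathbf\Phi^{(g)}=\sqrt{1-\eta^2}\,\mathbf\Theta^{(g)}+\eta\mathbf\Psi^{(g)}$$
and then sample $\mathcal S$, the droplets, and either $\mathbf Y^s$ or $\mathbf Y^{s'}$. Gaussian $\mathbf\Theta^{(g)}$ produce exactly the true experiments. Using the matrices of Lemma A.1 instead changes the acceptance probability of an efficient test by $O(k^{-2})$, uniformly in $s$.

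In the lossy case, condition on all matrices, on $\mathcal S$ and on the profiles. The droplets are then independent, and only the crowded ones differ between the two experiments. Replacing $\mathbf\Theta$ by $\mathbf F$ shifts a crowded measurement by at most $\sqrt Mh\sigma k^{-a-2}\le sk^{-a}$, which costs at most $k^{-a}$ in total variation. By (7), Lemma A.2 applies to $\sqrt{1-\eta^2}\,\mathbf F$. Up to a negligible term, the two lossy experiments are therefore within $D(M+2)k^{-a}\le3M/k$ in total variation.

An efficient test thus distinguishes level $s$ from level $s'$ with advantage $O(M/k)$. Passing from $\sigma$ to $k^{-a}$ takes $O(R/M)$ steps, so the total advantage is $O(R/k)=o(1)$. ∎

### C. Proofs of Theorems III.3, III.5 and III.6

Choose $a$ with $D\le k^{a-1}$. For Theorems III.5 and III.6 we take $a=r+3$, with $r=1$ in the former. In Theorem III.3, $M=o(\Lambda)$, so Theorem III.2 applies for every $a$.

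Let $\widehat{\mathcal S}$ index the $k$ largest entries of $\widehat{\boldsymbol\lambda}$. A missed index and a wrongly included index together contribute at least $\Lambda/k$ to the $\ell_1$ error. An error of at most $\Lambda/10$ therefore implies $|\widehat{\mathcal S}\cap\mathcal S|\ge0.9k$. This event is efficiently testable, so by Theorem III.2 it suffices to bound its probability under $\mathbf Y^\tau$.

A fixed set of size $k$ achieves this overlap with probability at most $2^k(k/N)^{0.9k}\le(k/N)^{0.4k}$. By Fano's inequality, any estimator achieves it with probability at most
$$\frac{I(\mathcal S;\mathbf Y^\tau\mid\mathbf\Phi)+\log2}{0.4\,k\log(N/k)}.$$
It is therefore enough to prove
$$I(\mathcal S;\mathbf Y^\tau\mid\mathbf\Phi)\le\tfrac1{10}k\log(N/k).\tag{9}$$

Give the estimator all profiles, the content of each droplet that is not crowded, and a discrete summary $W=W(\mathcal S,\mathbf\Phi)$ chosen later. Let $P_d$ be the law of the resulting observation of droplet $d$, given $\mathcal S$, $\mathbf\Phi$ and its profile. For any laws $Q_d$ that depend only on $W$, $\mathbf\Phi$ and the profile,
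$$I(\mathcal S;\mathbf Y^\tau\mid\mathbf\Phi)\le\mathsf H(W\mid\mathbf\Phi)+\sum_d\mathbb E\,\mathrm{KL}(P_d\|Q_d),\tag{10}$$
where $\mathsf H$ denotes entropy.

For a droplet that is not crowded, let $Q_d$ be uniform over all vectors in $\mathbb Z_+^N$ with its profile. The divergence is $\log\big(\binom N{j_0}/\binom k{j_0}\big)$, where $j_0$ is the number of nonzero entries. There are two cases.

- The event $\|\mathbf x_d\|_1<\theta\Lambda$ has probability at most $e^{-(1-\epsilon/2)\Lambda}$ by the Chernoff bound. On it, the divergence is at most $\Lambda\log(2N/k)$.
- The event that $\|\mathbf x_d\|_1>h$ or $\|\mathbf x_d\|_\infty>B$ has probability at most $(e/\log k)^h+k(\Lambda/k)^B\le2k^{-a}$. On it, the divergence is at most $k\log N$.

Since $D\le\min\{k^{a-1},ke^{(1-\epsilon)\Lambda}\}$, these droplets contribute $o(k\log(N/k))$ to (10).

Now fix a group and a crowded profile, and omit the group superscript. Put $j=\|\mathbf x\|_1$ and $w^2=\|\mathbf x\|_2^2+\tau^2$. Let $f$ be the density of $\mathbf y/w$, given $\mathcal S$ and $\mathbf\Phi$, relative to the standard Gaussian measure on $\mathbb R^M$. We write $\|\cdot\|$ for the $L^2$ norm under that measure. Expand $f=\sum_\alpha f_\alpha H_\alpha$ in orthonormal Hermite polynomials. Let $f_{<r}$ be the part of degree below $r$, and set
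$$T_r=\mathbb E\|f-f_{<r}\|^2.$$

**Lemma A.3 (Hermite Tails).** *If $M\le c\Lambda$ with $c$ small enough, then uniformly over crowded profiles:*

*(a) $\log(1+T_1)=O(Mj/k)$.*

*(b) If $\Lambda\le k^{1/2-\epsilon}$ and $r\ge1$ is fixed, then $T_r=O(M^rj^{2-r}/k)$.*

*(c) If $M=o(\log k)$ and $r=\lceil\log k\rceil$, then $T_r$ is negligible.*

*Proof.* Let $\mathbf x,\mathbf x'$ be independent contents with this profile, and put $\rho=\mathbf x^\top\mathbf x'/w^2\in[0,1)$. Given the two contents, their normalized measurements consist of $M$ independent pairs of standard Gaussians with correlation $\rho$. Since $f_\alpha=\mathbb E[H_\alpha(\mathbf y/w)\mid\mathcal S,\mathbf\Phi]$, we get $\mathbb Ef_\alpha^2=\mathbb E\rho^{|\alpha|}$. Therefore
$$T_r=\mathbb E\sum_{i\ge r}\binom{M+i-1}i\rho^i,\qquad1+T_1=\mathbb E(1-\rho)^{-M}.\tag{11}$$

Let $V$ be the number of indices at which both contents are nonzero. Then $\rho\le B^2V/j$. The variable $V$ is hypergeometric, so
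$$\Pr(V\ge i)\le\mathbb E\binom Vi\le\frac{(j^2/k)^i}{i!}.\tag{12}$$
Fix $\rho_0\in(0,1/2]$, and take $i=\lceil\rho_0j/B^2\rceil$ in (12). This gives $\Pr(\rho>\rho_0)\le(eB^2h/(\rho_0k))^i\le k^{-\epsilon i/2}$. Also $1-\rho\ge\tau^2/w^2\ge k^{-2a-1}$, which is where the inflated noise is needed. Hence
$$\mathbb E\big[(1-\rho)^{-M};\ \rho>\rho_0\big]\le k^{(2a+1)M-\epsilon\rho_0\theta\Lambda/(2B^2)}.\tag{13}$$
This is negligible for $\rho_0=1/2$ and small $c$. If $M=o(\Lambda)$, it is negligible for every fixed $\rho_0$. It remains to bound (11) on the event $\rho\le\rho_0$.

(a) For $\rho\le1/2$, we have $(1-\rho)^{-M}\le e^{tV}$, where $t=2MB^2/j\le1$. By (12),
$$\mathbb Ee^{tV}=\sum_{i\ge0}(e^t-1)^i\,\mathbb E\binom Vi\le\exp(4B^2Mj/k).$$

(b) Every monomial of degree at least $r$ is divisible by one of degree $r$. The series in (11) is therefore at most $(M\rho)^r(1-\rho)^{-M}$. For $\rho\le1/2$, this is at most $(MB^2/j)^rV^re^V$. Since $j^2\le k$, (12) gives $\mathbb EV^re^V=O(j^2/k)$.

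(c) For $\rho\le\rho_0\le1/4$, the series is at most $\sum_{i\ge r}2^{M+i}\rho_0^i\le k^{1+\log(2\rho_0)}$. The claim follows because $\rho_0$ is arbitrary. ∎

The low-degree part of $f$ can be described by few numbers, regardless of how many droplets are measured.

**Lemma A.4 (Moment Summary).** *For $2\le r\le\lceil\log k\rceil$, there is a summary $W$ with*
$$\mathsf H(W\mid\mathbf\Phi)\le3G\binom{M+r-1}{r-1}\log^4k$$
*and the following property. For each group and crowded profile, $(W,\mathbf\Phi)$ determines a function $\tilde f$ such that $\|\tilde f-f_{<r}\|$ is uniformly negligible.*

*Proof.* If some entry of $\mathbf\Phi$ exceeds $\log k$ in magnitude, set $W=\mathcal S$. This case contributes negligible entropy. Otherwise, let $W$ list the power sums
$$\sum_{n\in\mathcal S}(\boldsymbol\phi_n^{(g)})^\alpha,\qquad1\le|\alpha|<r,\quad1\le g\le G,$$
rounded to multiples of $e^{-\log^4k}$. Each sum has magnitude at most $k^{r+1}$, which gives the entropy bound.

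Write the noiseless measurement as $\sum_i\pi_i\boldsymbol\phi_{n_i}$, where the $\pi_i$ form the profile and the $n_i$ are random distinct elements of $\mathcal S$. Expand $H_\alpha(\mathbf y/w)$ for $|\alpha|<r$ and average over the noise. The resulting monomials each involve fewer than $r$ columns, and their coefficients have absolute sum $k^{O(r)}$.

By inclusion–exclusion, the average of such a monomial over distinct indices is a polynomial in the power sums. It has degree below $r$ and absolute coefficient sum at most $r!$. Thus $f_\alpha$ is a function of the power sums with Lipschitz constant $k^{O(r^2)}=e^{O(\log^3k)}$ in the maximum norm. There are at most $k^r$ coefficients, so supports with the same $W$ give negligibly different $f_{<r}$. Let $\tilde f$ come from the lexicographically first such support. ∎

For $\delta>0$, let $Q_d$ have relative density proportional to $\bar f=\max\{\tilde f,\delta\}$. Applying $\log t\le t-1$ twice, with integrals taken against the Gaussian measure, gives
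$$\mathrm{KL}(P_d\|Q_d)=\int f\log\frac f{\bar f}+\log\int\bar f\le\int\frac{(f-\bar f)^2}{\bar f}.$$
Pointwise, $|f-\bar f|\le|f-f_{<r}|+(\delta-f_{<r})_++|f_{<r}-\tilde f|$. Therefore
$$\mathbb E\,\mathrm{KL}(P_d\|Q_d)\le\frac3\delta\Big(T_r+\mathbb E\|(\delta-f_{<r})_+\|^2+\mathbb E\|f_{<r}-\tilde f\|^2\Big).\tag{14}$$

*Proof of Theorem III.3.* Take $r=\lceil\log k\rceil$ and $\delta=k^{-a}$. Since $M=o(r)$, we have $\binom{M+r-1}{r-1}\le(e(M+r)/M)^M=k^{o(1)}$. Lemma A.4 then gives $\mathsf H(W\mid\mathbf\Phi)=o(k)$.

Since $f\ge0$, we have $(\delta-f_{<r})_+\le\delta+|f-f_{<r}|$. By Lemma A.3(c), the bound (14) is $O(k^{-a})$. The crowded droplets thus contribute $o(1)$ to the sum in (10), which proves (9). ∎

*Proof of Theorem III.5.* Take $W$ constant, and let $Q_d$ be the standard Gaussian law for $\mathbf y/w$. Jensen's inequality and Lemma A.3(a) give
$$\mathbb E\,\mathrm{KL}(P_d\|Q_d)\le\log\mathbb E\|f\|^2=O(Mj/k).$$
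Averaging over profiles, the crowded droplets contribute $O(DM\Lambda/k)$ to (10). For $D\le cD_1$ and small $c$, this proves (9). ∎

*Proof of Theorem III.6.* Since $GM^{r-1}\le k^{1-\epsilon}$, Lemma A.4 gives $\mathsf H(W\mid\mathbf\Phi)=o(k)$. Take $\delta=1/2$.

For fixed $\mathcal S$, the function $X=f_{<r}-1$ is a polynomial of degree below $2r$ in its Gaussian argument and the entries of $\mathbf\Phi$. By Lemma A.3(b), $\mathbb EX^2\le T_1=O(k^{-\epsilon})$. Gaussian hypercontractivity [20, Ch. 5] states that such a polynomial satisfies $\|X\|_{L^p}\le(p-1)^r\|X\|_{L^2}$ for every $p\ge2$. Since $(1/2-f_{<r})_+^2\le|2X|^p$ and $p$ is arbitrary, the middle term of (14) is negligible.

Lemma A.3(b) and $j\ge\theta\Lambda$ now bound (14) by $O(M^r\Lambda^{2-r}/k)$. For $D\le cD_r$ and small $c$, summing over droplets proves (9). ∎
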